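# Koopman Operators for Hybrid Limit-Cycling Systems with Arbitrary Smooth Resets: Point Spectrum and Sharp Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops the spectral theory of Koopman operators for hybrid systems with isolated transversal impacts and a globally attracting, exponentially stable periodic orbit. The resets are smooth but may be non-injective, lose rank, or change dimension. We construct the largest invariant space of $C^k$ observables. Without nonresonance or spectral spread conditions, we determine its point spectrum, except on one vertical line when $k$ equals the finite smoothness of the system. We then ask how accurately the eigenfunctions reproduce the dynamics. For analytic systems with a nonzero Floquet multiplier and for Gevrey observables, a time-dependent truncation of the Koopman mode series has error at most $\exp(-(c-o(1))t^2)$, with $c$ explicit. When zero and nonzero multipliers coexist, almost every quadratic perturbation of the Poincaré map gives a system for which the series diverges and $c$ is optimal.

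## I. Introduction

Walking robots, spiking neurons and switched circuits oscillate by alternating continuous motion with jumps. Koopman operators describe such oscillations linearly, through the evolution of observables [2]. For a smooth flow with a stable limit cycle, the eigenfunctions provide phase and amplitude coordinates. Kvalheim and Revzen [3] proved their existence and uniqueness under nonresonance and spectral spread conditions, and classified the $C^\infty$ eigenfunctions in the semisimple nonresonant case. Expansions in eigenfunctions were studied in [4], [5], and the phase of hybrid oscillators in [6].

Katayama and Susuki [1] carried the theorem of [3] over to hybrid systems by gluing the modes into a smooth manifold, the hybrifold of [7], [8]. Gluing requires every reset to be a diffeomorphism onto its image. This excludes plastic impacts and deadbeat controllers, which produce zero Floquet multipliers. Rank loss and the resulting superexponential contraction were studied in [8], [9]. More recent work treats Koopman operators of stochastic systems with dimension-changing resets [10], continuous embeddings of hybrid flows [11], and resonant linearization with an invertible semisimple linear part [12]. To our knowledge, neither the point spectrum nor the accuracy of the Koopman mode decomposition has been determined for non-invertible resets.

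This paper addresses both questions for exponentially stable hybrid limit cycles without grazing. Theorem 1 constructs the observable space without gluing. Theorem 2 extends the existence and uniqueness theorem of [1] to arbitrary smooth resets and replaces its two spectral hypotheses by a classification. The main results are Theorems 3 and 4. For analytic systems and Gevrey observables, they show that the eigenfunctions reproduce the evolution up to an error that is Gaussian in time, and they identify the best constant in the exponent.

Several tools are classical. The estimate for functions with vanishing jets follows Sternberg [13] and [3]. Ruggiero [14], [15] studied normal forms of non-invertible holomorphic germs and showed that their formal invariant curves can diverge. Series whose coefficients grow like $e^{ck^2}$ are familiar from $q$-difference equations [16], and so is truncation near the smallest term. Passing from one example to typical ones through polynomial dependence on parameters is an idea of Il'yashenko and Pérez-Marco; see [17].

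Section II defines the systems, and Section III constructs the Koopman operators. Section IV states the spectral results, Section V gives an example, and Section VI concludes. Appendix A introduces coordinates near the cycle, and Appendix B contains the proofs.

## II. Hybrid Limit-Cycling Systems

Fix $r\in\{2,3,\ldots,\infty\}$. Following [8], a hybrid dynamical system $H=(J,M,F,G,R)$ consists of:

- a finite set $J$ of modes;
- a disjoint union $M=\amalg_{j\in J}M^{(j)}$ of smooth manifolds with boundary, of possibly different dimensions;
- a $C^r$ vector field $F$, with local flow $\Phi_t$;
- a guard $G$, open and closed in $\partial M$;
- a $C^r$ reset map $R:G\to M\setminus G$.

Regularity at the boundary means local extendability across it. We call $H$ *analytic* if $M$, $F$ and $R$ are real analytic, and then take $r=\infty$. Closedness of $G$, together with the next assumption, excludes grazing. This exclusion is implicit in [1].

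**Assumption 1.** At every point of $G$, the field $F$ points strictly out of $M$.

**Assumption 2.** The integral curve from each $x\in M$ stays in $M$ until it meets $G$, at a finite time $\sigma(x)\ge0$.

Since $G$ is closed, the implicit function theorem shows that $\sigma$ and $h(x):=\Phi_{\sigma(x)}(x)$ are $C^r$. Put $S:=h\circ R$. The impact points and impact times
$$z_i(x):=S^i(h(x)),\qquad t_0:=\sigma,\qquad t_{i+1}:=t_i+\sigma\circ R\circ z_i$$
are $C^r$ functions of $x$, and $t_i<t_{i+1}$.

**Assumption 3.** The map $S$ has a periodic point $z^*$, of least period $p$, whose orbit attracts every orbit of $S$. The derivative $A:=DP(z^*)$ of the Poincaré map $P:=S^p$ has spectral radius $\rho<1$.

Then $t_i\to\infty$, and the following flow is a semigroup defined for all $t\geq 0$.

**Definition 1.** The *flow* of $H$ is $\varphi_t(x):=\Phi_t(x)$ for $0\le t\le t_0(x)$, and $\varphi_t(x):=\Phi_{t-t_i(x)}(R(z_i(x)))$ for $t_i(x)<t\le t_{i+1}(x)$.

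The cycle has period $\tau:=t_p(z^*)$ and frequency $\omega:=2\pi/\tau$. We use coordinates $y\in\mathbb R^m$ on $G$ centered at $z^*$. Let $\rho_1,\ldots,\rho_d$ be the *nonzero* eigenvalues of $A$, with multiplicity, in order of decreasing modulus. Choose exponents $\nu_j$ with $e^{\nu_j\tau}=\rho_j$, and write $\boldsymbol\rho^\alpha:=\prod_j\rho_j^{\alpha_j}$ for $\alpha\in\mathbb N_0^d$. The results are expressed through
$$\kappa:=\tau^{-1}\ln\rho\in[-\infty,0),\qquad q:=\min\{n\ge1:\operatorname{rank}A^n=d\}.$$
If $A$ is singular, $q$ is the size of its largest nilpotent Jordan block. Any impact point of the cycle may serve as $z^*$.

## III. Construction of Koopman Operators

The Koopman operators are $U_tf:=f\circ\varphi_t$, for $t\ge0$ and $f:M\to\mathbb C$. Identifying $z$ with $R(z)$ need not produce a manifold, so we define the observables on $M$ itself. Let $L_F$ denote the Lie derivative.

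**Definition 2.** For $0\le k\le r$, the space $\tilde C^k(M)$ consists of all $f\in C^k(M)$ such that
$$L_F^lf(z)=(L_F^lf)(R(z))\quad\text{for all } z\in G\text{ and all integers } 0\le l\le k. \tag{1}$$

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent for $f\in C^k(M)$:*

*(a) $f\in\tilde C^k(M)$;*

*(b) $(t,x)\mapsto U_tf(x)$ is $C^k$ on $[0,\infty)\times M$;*

*(c) $U_tf\in C^k(M)$ for every $t\ge0$.*

*Hence $\tilde C^k(M)$ is an algebra and is the largest subspace of $C^k(M)$ invariant under all $U_t$. It separates the points of $M\setminus G$.*

**Remark 1.** In the setting of [1], the function $v$ in the proof of Theorem 1 is $f$ written in a chart across the seam of the hybrifold. By [1, Theorem 1], Definition 2 then gives the same space as in [1]. The auxiliary commuting vector fields used there are not needed.

## IV. Spectral Properties

Assumptions 1–3 are in force throughout this section.

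**Definition 3.** Let $\mathcal E^k_{\lambda,N}$ be the space of $f\in\tilde C^k(M)$ such that $e^{-\lambda t}U_tf(x)$ is a polynomial in $t$ of degree less than $N$ for every $x$. Thus $\mathcal E^k_{\lambda,1}$ is the *eigenspace* of $\lambda\in\mathbb C$. The *generalized eigenspace* is $\mathcal E^k_\lambda:=\bigcup_N\mathcal E^k_{\lambda,N}$.

Let $j^kg$ be the Taylor polynomial of degree $k$ of $g$ at $y=0$. Let $K_k$ be the finite matrix of the map $g\mapsto j^k(g\circ P)$ on complex polynomials of degree at most $k$.

**Theorem 2.** *There is a unique $\phi_0\in\mathcal E^r_{\mathrm i\omega,1}$ with $\phi_0(z^*)=1$. It has the form $e^{\mathrm i\omega\theta}$, with $\theta:M\to\mathbb R/\tau\mathbb Z$. There are also functions $\phi_j\in\mathcal E^r_{\nu_j}$, one for each $j$ with $\operatorname{Re}\nu_j>r\kappa$, such that the following holds for every integer $1\le k\le r$.*

*(a) Suppose that $\operatorname{Re}\lambda>k\kappa$, or that $\operatorname{Re}\lambda=k\kappa$ and $k<r$. Then the products*
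$$\phi_0^l\phi^\alpha=\phi_0^l\prod_{j\ge1}\phi_j^{\alpha_j},\qquad l\in\mathbb Z,\ \alpha\in\mathbb N_0^d,\quad \mathrm il\omega+\alpha\cdot\nu=\lambda,$$
*form a basis of $\mathcal E^k_\lambda$. Moreover, for every $N\ge1$,*
$$\dim\mathcal E^k_{\lambda,N}=\dim\ker(K_k-e^{\lambda\tau})^N. \tag{2}$$

*(b) If $\operatorname{Re}\lambda<k\kappa$, the eigenspace $\mathcal E^k_{\lambda,1}$ is infinite-dimensional.*

*(c) If $\operatorname{Re}\lambda=k\kappa$ and $k=r$, then (2) holds with $\le$ in place of equality.*

For $r=\infty$, part (a) with $k$ large describes every generalized eigenspace in $\tilde C^\infty(M)$, including its Jordan structure.

**Corollary 1.** *Let $1\le j\le d$.*

*(a) If $\operatorname{Re}\nu_j>k\kappa$ for some integer $k\le r$, then $\nu_j$ has an eigenfunction in $\tilde C^r(M)$. It is unique up to a factor if and only if $\dim\ker(K_k-\rho_j)=1$.*

*(b) If in addition $\rho_j\ne\boldsymbol\rho^\alpha$ whenever $|\alpha|\ge2$, then each left eigenvector of $A$ for $\rho_j$ is the differential of $\phi|_G$ at $z^*$ for exactly one $\phi\in\mathcal E^r_{\nu_j,1}$.*

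*(c) If $\operatorname{Re}\nu_j<r\kappa$, then $\nu_j$ has infinitely many independent eigenfunctions in $\tilde C^r(M)$.*

For diffeomorphic resets, part (b) and the assertion about $\phi_0$ recover [1, Theorem 2], with resonances of exponents read modulo $\mathrm i\omega$.

We next ask whether the eigenfunctions suffice to reconstruct $U_tf$. A function is *Gevrey* if, for some $a\ge1$, its derivatives of order $k$ are locally bounded by $C^{k+1}(k!)^a$ in analytic charts. For analytic $H$, the Gevrey members of $\tilde C^\infty(M)$ still separate the points of $M\setminus G$; see the proof of Theorem 1.

**Theorem 3.** *Let $r=\infty$ and $f\in\tilde C^\infty(M)$.*

*(a) There are unique smooth $\tau$-periodic functions $c_\alpha$ such that the terms $f_\alpha:=c_\alpha(\theta)\phi^\alpha$ satisfy, for every $\gamma\in\mathbb R$ and uniformly on compact sets,*
$$U_tf-\sum_{\operatorname{Re}\alpha\cdot\nu\ge\gamma}U_tf_\alpha=o(e^{\gamma t})\qquad(t\to\infty).$$

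*(b) Suppose that $H$ is analytic, $d\ge1$, and $f$ is Gevrey. For every compact $\mathcal C\subset M$ and every $\varepsilon>0$ there is $C$ such that, for all $t\ge0$,*
$$\sup_{\mathcal C}\Big|U_tf-\sum_{\operatorname{Re}\alpha\cdot\nu\,\ge\,\kappa t/(q\tau)}U_tf_\alpha\Big|\le C\exp\Big(-(1-\varepsilon)\frac{|\kappa|\,t^2}{2q\tau}\Big). \tag{3}$$

Expanding $c_\alpha$ in a Fourier series writes $f_\alpha$ in terms of the functions $\phi_0^l\phi^\alpha$. Thus $\sum_\alpha U_tf_\alpha$ is the Koopman mode series of $f$. Resonances and Jordan blocks are allowed in (3).

To state the optimality of (3), let $P$ be any real analytic germ fixing $0\in\mathbb R^m$, with $\rho<1$ and $1\le d<m$. For a homogeneous quadratic map $Q:\mathbb R^m\to\mathbb R^m$, choose an open ball $B_Q$ about $0$, in an adapted norm, on which $P+Q$ is a contraction. Define $H_Q$ by
$$M=[0,1]\times B_Q,\quad F=\partial/\partial s,\quad G=\{1\}\times B_Q,\quad R(1,y)=(0,P(y)+Q(y)).$$
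Here $\tau=1$, and $\kappa$ and $q$ do not depend on $Q$. Fix a Gevrey function $\chi$ with compact support in $(0,1)$ and $\chi(1/2)=1$.

**Theorem 4.** *There is a linear form $\zeta$ such that $f(s,y):=\chi(s)\zeta(y)$ has the following properties in $H_Q$, for Lebesgue-almost every $Q$ and every compact neighborhood $\mathcal C$ of $(1/2,0)$.*

*(a) As $n\to\infty$ through multiples of $q$, there are points $x_n,x_n'\in\mathcal C$ at which every generalized eigenfunction in $\tilde C^1(M)$ takes equal values, while*
$$|U_nf(x_n)-U_nf(x_n')|\ge\exp\Big(-\frac{|\kappa|\,n^2}{2q}-O(n\ln n)\Big).$$

*(b) For every integer $n\ge0$, the terms of the mode series are unbounded: $\sup_\alpha\sup_{\mathcal C}|U_nf_\alpha|=\infty$.*

By (a), no predictor built from the values of $\tilde C^1$ generalized eigenfunctions can improve the constant in (3) for these systems, even if it is nonlinear and depends on time. Theorem 4 makes no claim about exceptional systems, such as those with the finite-time collapse of [8, Theorem 1].

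## V. An Example

Fix $0<\rho<1$. Let $M=[0,1]\times\mathbb R^2$, $F=\partial/\partial s$, $G=\{s=1\}$, and
$$R(1,u,z)=(0,\rho u,u(1+z)).$$
The reset collapses the line $u=0$, so [1] does not apply. Assumptions 1–3 hold with $\tau=d=q=1$. By Theorem 2, the smooth eigenfunctions are the multiples of $e^{2\pi\mathrm ils}(\rho^su)^k$, where $l\in\mathbb Z$ and $k\ge0$.

For $f=\chi(s)z$, induction on $n\ge1$ gives
$$U_nf(\tfrac12,u,z)=\sum_{k=1}^n\rho^{nk-k(k+1)/2}u^k+\rho^{n(n-1)/2}u^nz.$$
Hence $f_k=\chi(s)\rho^{-k(k+1)/2}u^k$ for $k\geq1$, and the mode series diverges at $(1/2,u,z)$ whenever $u\ne0$. At $t=n$, the truncation (3) keeps $k\le n$. Its error is exactly $\rho^{n(n-1)/2}u^nz$.

The truncation level cannot be changed by a constant factor. Take $u>0$ and $z=0$, and keep $k\le cn$ with $c>0$, $c\ne1$. The error is then a sum of terms of one sign, one of which has size $\rho^{(c-c^2/2)n^2+O(n)}$. Since $c-c^2/2<1/2$, the bound (3) fails.

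Some quantitative smoothness of $f$ is also needed. A smooth observable equal to $\chi(s)\exp(-|\ln|u||^{3/2})$ near $u=0$ has all $f_k=0$, yet decays only like $\exp(-c\,t^{3/2})$.

## VI. Conclusion

The Koopman theory of exponentially stable hybrid limit cycles does not require invertible resets or nonresonance. Above the line $\operatorname{Re}\lambda=k\kappa$, a finite matrix decides existence and uniqueness of $C^k$ eigenfunctions. Below it, uniqueness always fails. For analytic systems, zero multipliers can make the mode series diverge, but its truncation retains the Gaussian accuracy (3) on Gevrey observables. Existence on the line in Theorem 2(c) is not decided here, and grazing and simultaneous impacts are not treated.

## Appendix A. Coordinates near the Hybrid Limit Cycle

Choose a Euclidean norm with $\|A\|<1$ and a small closed ball $B$ about $0$ on which $\|DP\|<1$. In the analytic case, also take an open complex ball $B_{\mathbb C}\supset B$ on whose closure $P$ is holomorphic with $\|DP\|<1$. Constants $C$ may change from line to line.

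For $\beta\in(\rho,1)$ and every integer $0\le j\le r$,
$$\sup_B\|D^jP^n\|\le C\beta^n. \tag{4}$$
Indeed, in a norm with $\|A\|<\beta$ we have $\|DP\|\le\beta$ on a ball containing $P^n(B)$ for all large $n$. This gives the cases $j=0,1$, also on $B_{\mathbb C}$. For $j\ge2$, the chain rule and induction on $j$ show that the left side $a_n$ satisfies $a_{n+1}\le\beta a_n+C\beta^{2n}$ for large $n$. This implies (4).

Let $T:=t_p|_B$ be the return time. By (4), $b:=\sum_{n\ge0}(T\circ P^n-\tau)$ is $C^r$. It satisfies $b(0)=0$ and $\tau+b=T+b\circ P$. Shrink $B$ so that $|b|<\tau$ and $S^i(B)\cap B=\emptyset$ for $0<i<p$. For an observable $f$, define
$$f^\sharp(t,y):=U_{t+b(y)}f(y),\qquad t\ge\tau,\ y\in B.$$
Since $\varphi_{T(y)}(y)=P(y)$,
$$f^\sharp(t+\tau,y)=f^\sharp(t,P(y)). \tag{5}$$

Given $x\in M$, choose $i$ with $z_i(x)$ in the interior of $B$. Set $y(x):=z_i(x)$ and $\theta(x):=-t_i(x)-b(y(x))$. The same $i$ works near $x$, so these functions are locally $C^r$, and
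$$U_tf(x)=f^\sharp(t+\theta(x),y(x))\quad\text{whenever } t+\theta(x)\ge\tau. \tag{6}$$
Two admissible indices differ by a multiple of $p$. Replacing $i$ by $i+p$ changes $(\theta,y)$ into $(\theta-\tau,P(y))$, so $\theta$ is well defined modulo $\tau$. If the impact is chosen later than $t$, then $(\theta+t,y)$ is an admissible pair for $\varphi_t(x)$. On a compact subset of $M$, we may take $\theta$ bounded and $y$ in any prescribed neighborhood of $0$.

## Appendix B. Proofs

### A. Preliminaries

Let $Kg:=g\circ P$ and fix an integer $1\le k\le r$. Let $X$ be $C^k(B)$ or, in the analytic case, the space $H^\infty(B_{\mathbb C})$ of bounded holomorphic functions. Put $X_0:=\{g\in X:j^kg=0\}$ and $V_\mu:=\bigcup_N\ker(K-\mu)^N$.

**Lemma 1.** *The spectral radius of $K|_{X_0}$ is at most $\rho^k$. If $|\mu|>\rho^k$, then $j^k$ maps $\ker(K-\mu)^N$ isomorphically onto $\ker(K_k-\mu)^N$, and $\dim V_\mu=\#\{\alpha:\boldsymbol\rho^\alpha=\mu\}$.*

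*Proof.* For $g\in X_0\subset C^k(B)$ and $i\le k$, we have $\|D^ig(y)\|\le C\|g\||y|^{k-i}$. Each term in a derivative of $g\circ P^n$ consists of some $D^ig\circ P^n$ applied to $i$ derivatives of $P^n$. Thus (4) gives $\|K^ng\|\le C\beta^{nk}\|g\|$ for every $\beta\in(\rho,1)$. In $H^\infty$, the same bound follows from the Schwarz lemma.

Consequently $(K-\mu)^N$ is invertible on $X_0$, which gives injectivity. If a polynomial $g$ lies in $\ker(K_k-\mu)^N$, then $(K-\mu)^Ng=(K-\mu)^Ng_0$ for some $g_0\in X_0$. The function $g-g_0$ proves surjectivity.

Finally, $K_k$ is block triangular with respect to degree, and its diagonal blocks are composition with $A$. Its nonzero eigenvalues are therefore the $\boldsymbol\rho^\alpha$ with $|\alpha|\le k$. This restriction on $\alpha$ is automatic when $|\boldsymbol\rho^\alpha|\ge\rho^k$. ∎

The dimension in Lemma 1 does not depend on the admissible $k$ or on $X$. Hence $V_\mu$ consists of $C^r$ functions, and of holomorphic functions in the analytic case.

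For $|\mu|>\rho^k$, let $\Pi_\mu g$ be the element of $V_\mu$ whose $k$-jet is the $\mu$-component of $j^kg$ in the Jordan decomposition of $K_k$. Then $\Pi_\mu$ is a bounded projection commuting with $K$. Its kernel is $(K-\mu)^NX$ for large $N$, because $K-\mu$ is invertible on $X_0$. Truncation of jets intertwines the matrices $K_k$, so these projections are compatible for different $k$ and $X$.

Choose independent complex linear forms $\xi_1,\ldots,\xi_d$ such that $\xi_j\circ A-\rho_j\xi_j$ is a combination of the $\xi_i$ with $i<j$ and $\rho_i=\rho_j$. Their common kernel is $\ker A^q$. For $|\rho_j|>\rho^r$, where $\rho^\infty:=0$, put $\psi_j:=\Pi_{\rho_j}\xi_j$. Then $j^1\psi_j=\xi_j$.

**Lemma 2.** *If $|\mu|>\rho^k$, the monomials $\psi^\alpha$ with $\boldsymbol\rho^\alpha=\mu$ form a basis of $V_\mu$.*

*Proof.* They involve only indices with $|\rho_j|\ge|\mu|$, and they lie in $V_\mu$ because $K$ is multiplicative. A nonzero polynomial in $\psi$ has a nonzero polynomial in $\xi$ as its leading term at $0$, so the monomials are independent. Their number is $\dim V_\mu$. ∎

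### B. Proof of Theorem 1

For $(a,z)$ near $\{0\}\times G$, set $v(a,z):=f(\Phi_a(z))$ if $a\le0$ and $v(a,z):=f(\Phi_a(R(z)))$ if $a>0$. Both branches are $C^k$ up to $a=0$, where their $l$th derivatives in $a$ are the two sides of (1).

Assume (a). Differentiating (1) along $G$ shows that all partial derivatives of the two branches of order at most $k$ agree at $a=0$. Hence $v$ is $C^k$. Near a point with $t=t_i(x)$ we have $U_tf(x)=v(t-t_i(x),z_i(x))$, and elsewhere the flow is $C^r$. This proves (b), which implies (c).

Assume (c), and fix $z\in G$ and a small $\epsilon>0$. For $|a|<\epsilon$ we have $v(a,z)=U_\epsilon f(\Phi_{a-\epsilon}(z))$, which is $C^k$ in $a$. This gives (1). The algebra and maximality assertions follow from (c).

For separation, take $g\in C^\infty(M)$ and a smooth probability density $\eta$ with compact support in $(0,\epsilon)$. Put $f:=\int\eta(s)U_sg\,ds$, so that $U_tf(x)=\int\eta(s-t)g(\varphi_s(x))\,ds$. Split this integral at the times $t_i(x)$ and rescale each interval to $[0,1]$. Each piece is $C^r$ in $(t,x)$, so $f\in\tilde C^r(M)$. The same formula shows that $f$ is Gevrey if $H$ is analytic and $g,\eta$ are Gevrey. For $x\notin G$, $f(x)\to g(x)$ as $\epsilon\to0$, which proves separation. ∎

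### C. Proof of Theorem 2 and Corollary 1

**Lemma 3.** *Let $\mu=e^{\lambda\tau}$. The map $f\mapsto f^\sharp(\tau,\cdot)$ is an isomorphism from $\mathcal E^k_{\lambda,N}$ onto $\ker(K-\mu)^N\subset C^k(B)$.*

*Proof.* Let $f\in\mathcal E^k_{\lambda,N}$. By Theorem 1, $g:=f^\sharp(\tau,\cdot)$ is $C^k$. The function $e^{-\lambda t}f^\sharp(t,y)$ is a polynomial in $t$ of degree less than $N$, and $K^ng=f^\sharp(\tau+n\tau,\cdot)$ by (5). Hence $(K-\mu)^Ng=0$. If $g=0$, that polynomial vanishes identically. By (6), $U_tf(x)$ then vanishes for large $t$, hence for all $t$.

Conversely, let $(K-\mu)^Ng=0$. Define
$$w(t,\cdot):=e^{\lambda(t-\tau)}\sum_{i<N}\binom{t/\tau-1}{i}(\mu^{-1}K-1)^ig,\qquad t\in\mathbb R.$$
Then $w(\tau,\cdot)=g$ and $w(t+\tau,y)=w(t,P(y))$. So $f(x):=w(\theta(x),y(x))$ does not depend on the chosen impact, and $U_tf(x)=w(t+\theta(x),y(x))$. Theorem 1 gives $f\in\mathcal E^k_{\lambda,N}$, and $f^\sharp=w$ for $t\geq\tau$. ∎

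*Proof of Theorem 2.* The space $V_1$ consists of the constants. Lemma 3 with $\lambda=\mathrm i\omega$ therefore gives $\phi_0=e^{\mathrm i\omega\theta}$ and its uniqueness. Let $\phi_j\in\mathcal E^r_{\nu_j}$ correspond to $\psi_j$. Then $\phi_0^l\phi^\alpha$ belongs to $\mathcal E^r_{\mathrm il\omega+\alpha\cdot\nu}$ and corresponds to $\psi^\alpha$. Put $\mu=e^{\lambda\tau}$.

*The case $|\mu|>\rho^k$.* For each $\alpha$ with $\boldsymbol\rho^\alpha=\mu$, exactly one integer $l$ satisfies $\mathrm il\omega+\alpha\cdot\nu=\lambda$. Lemmas 1–3 give (a).

*The case $|\mu|<\rho^k$.* Here $d\ge1$ and $|\rho_1|>\rho^r$. The space $V_{\rho_1}$ is spanned by the $\psi_i$ with $\rho_i=\rho_1$, so comparing linear parts gives $K\psi_1=\rho_1\psi_1$. The equation $\rho^c=\mu$ has infinitely many solutions $c\in\mathbb C$, all with $\operatorname{Re}c>k$. The functions $|\psi_1|^c$ are $C^k$ eigenfunctions of $K$ for $\mu$. They are independent because the range of $|\psi_1|$ contains an interval. Lemma 3 gives (b).

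*The case $|\mu|=\rho^k$.* We claim that $Kg=\mu g$ and $j^kg=0$ imply $g=0$.

The span of the $\psi_j$ with $|\rho_j|=\rho$ equals $\bigoplus_{|\mu'|=\rho}V_{\mu'}$. It is invariant under $K$ and under conjugation. Complete a real basis $u$ of this space to $C^r$ coordinates $(u,v)$ near $0$. Then $P(u,v)=(A_1u,Z(u,v))$, where all eigenvalues of $A_1$ have modulus $\rho$, and those of $\partial_vZ(0)$ have modulus below some $\beta'<\rho$. Hence $\|\partial_vP^n\|\le C\beta'^n$. Differentiating $g=\mu^{-n}g\circ P^n$ gives
$$\|\partial_vg\|\le C(\rho^{-k}\beta^{k-1}\beta')^n,$$
which tends to $0$ when $\beta$ is close to $\rho$. Thus, near $0$, the function $g$ depends only on $u$ and satisfies $g(A_1u)=\mu g(u)$.

Take a complex basis $E_1,E_2,\ldots$ in which $A_1^{\otimes k}$ is upper triangular. Its diagonal entries have modulus $|\mu|$. If $D^kg(\cdot)E_i$ vanishes near $0$ for all $i<j$, then $|D^kg(u)E_j|=|D^kg(A_1^nu)E_j|\to0$. By induction, $D^kg=0$ near $0$. Hence $g=0$ near $0$, and the eigenvalue equation gives $g=0$ on $B$. This proves the claim.

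It follows that $j^k$ is injective on every $\ker(K-\mu)^N$, which proves (c). Suppose that $k<r$. Lemmas 1 and 2 at order $k+1$ provide as many independent monomials $\psi^\alpha$ as the algebraic multiplicity of $\mu$ in $K_k$. Therefore $j^k$ is an isomorphism of generalized eigenspaces intertwining $K$ and $K_k$. This completes (a). ∎

*Proof of Corollary 1.* Parts (a) and (c) follow from Theorem 2. In (b), Lemma 2 shows that $g\mapsto Dg(0)$ maps $V_{\rho_j}$ isomorphically onto the generalized left eigenspace of $A$. It intertwines $K$ with composition by $A$. The eigenfunction corresponding to $g$ equals $e^{-\nu_j(\tau+b)}g$ on $B$. Since $g(0)=0$, its differential at $0$ is $\rho_j^{-1}Dg(0)$. ∎

### D. Proof of Theorem 3

Two lemmas are needed for part (b). In both, $P$ is analytic and $d\ge1$. By Lemma 2, $\psi=(\psi_1,\ldots,\psi_d)$ satisfies $\psi\circ P=P_*\circ\psi$ for a polynomial map $P_*$, a Poincaré–Dulac normal form. The first lemma quantifies the contraction described in [8].

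**Lemma 4.** *For every $\beta\in(\rho,1)$ there is $C$ such that $|P^n(y)-P^n(y')|\le C\beta^{n^2/(2q)}$ whenever $y,y'\in B_{\mathbb C}$ and $\psi(y)=\psi(y')$.*

*Proof.* Put $\Delta_n:=P^n(y)-P^n(y')$ and take $\beta'\in(\rho,\beta)$. Both orbits are $O(\beta'^n)$, and $\psi$ takes equal values on them. For $n\ge1$, the mean value theorem gives
$$|\xi(\Delta_n)|\le C\beta'^n|\Delta_n|,\qquad|\Delta_{n+q}-A^q\Delta_n|\le C\beta'^n|\Delta_n|.$$
Since $\ker\xi=\ker A^q$, we also have $|A^q\Delta_n|\le C|\xi(\Delta_n)|$. Hence $|\Delta_{n+q}|\le C\beta'^n|\Delta_n|$. Iteration gives $|\Delta_n|\le C^{n+1}\beta'^{n^2/(2q)}$, which implies the claim. ∎

Let $\iota$ be the local inverse of the restriction of $\psi$ to the complex range of $A^q$. Put $\varpi:=\iota\circ\psi$, so that $\psi\circ\varpi=\psi$.

**Lemma 5.** *For each $\epsilon\in(0,1/4)$ there is a complex neighborhood $W$ of $0$ with the following properties. For every $L>0$ there is $C$ such that*
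$$\sup_W\Big|K^n\Big(g-\sum_{|\mu|\ge\rho^{n'/q}}\Pi_\mu g\Big)\Big|\le C\|g\|\,\rho^{(1-3\epsilon)n^2/(2q)} \tag{7}$$
*for all $g\in H^\infty(B_{\mathbb C})$, integers $n\ge0$, and real $n'$ with $|n'-n|\le L$. Also, $\sup_W|K^n\Pi_\mu g|\le e^{Cl^2}\|g\|$ if $|\mu|=\rho^l$ with $l\geq1$.*

*Proof. Step 1: an adapted norm.* The operator $K$ is an automorphism of the algebra $\mathbb C[\psi]=\bigoplus_{\mu\ne0}V_\mu$. The polynomial $K^{\pm1}\psi_j-\rho_j^{\pm1}\psi_j$ consists of linear terms in $\psi_1,\ldots,\psi_{j-1}$ and terms of degree at least two. Introduce variables $u_j$ by $\psi_j=\eta_2\eta_1^{-j}u_j$. Let $\|\cdot\|_1$ be the sum of the moduli of the coefficients of a power series in $u$. Taking first $\eta_1$ and then $\eta_2$ small gives $\|K^{\pm1}u_j\|_1\le|\rho_j|^{\pm1-\epsilon}$. The norm is submultiplicative, so
$$\|K^{\pm1}g\|_1\le|\mu|^{\pm1-\epsilon}\|g\|_1\qquad(g\in V_\mu). \tag{8}$$
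The series of finite norm form the $\ell^1$-sum of the spaces $V_\mu$. We write $[g]_\mu$ for the components. On this sum, $K$ acts as composition with $P_*$ and has norm at most one.

*Step 2: approximate orbits.* Take $\eta_2$ so small that $\iota$ and $\varpi\circ P\circ\iota$ are holomorphic near the polydisc $\{|u_j|\le2\}$, with values in $B_{\mathbb C}$. Let $W:=\{y\in B_{\mathbb C}:\max_j|u_j(y)|<1\}$. Regard $g_n:=g\circ P^n\circ\iota$ as a series in $u$, and set
$$e_0:=g_0,\qquad e_n:=g_n-Kg_{n-1}\quad(n\ge1).$$
The value of $e_n$ is the difference of the values of $g\circ P^{n-1}$ at the points $P\circ\iota$ and $\varpi\circ P\circ\iota$, which lie in one fiber of $\psi$. Likewise, $K^ng-g_n\circ u$ compares $y$ with $\varpi(y)$. Lemma 4 with $\beta<\rho^{1-\epsilon}$ and Cauchy's estimates give
$$\|e_n\|_1+\sup_W|K^ng-g_n\circ u|\le C\|g\|\,\rho^{(1-\epsilon)n^2/(2q)}. \tag{9}$$
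By telescoping, $g_n=\sum_{j\le n}K^{n-j}e_j$.

*Step 3: the spectral projections.* We claim that
$$\Pi_\mu g=\sum_{j\ge0}K^{-j}[e_j]_\mu=\lim_{n\to\infty}K^{-n}[g_n]_\mu. \tag{10}$$
The series converges by (8) and (9). Call its sum $\Pi'g\in V_\mu$. Since $(Kg)_n=g_{n+1}$, the operator $\Pi'$ commutes with $K$. It therefore vanishes on $(K-\mu)^NX=\ker\Pi_\mu$, for $N$ large. If $g\in V_\mu$, then $g_n=K^ng$ and $\Pi'g=g$. This proves (10). For $|\mu|=\rho^l$, it follows that $\|\Pi_\mu g\|_1\le C\|g\|\sum_j\rho^{-2lj+j^2/(4q)}$, which gives the last assertion of the lemma.

*Step 4: truncation.* Split $e_j=e_j^++e_j^-$, where $e_j^+$ collects the components with $|\mu|\ge\rho^{n'/q}$. By (10),
$$g_n-K^n\sum_{|\mu|\ge\rho^{n'/q}}\Pi_\mu g=\sum_{j\le n}K^{n-j}e_j^--\sum_{j>n}K^{n-j}e_j^+.$$
Put $i=|n-j|$. By (8) and (9), the $j$th term has norm at most $C^{i+1}\|g\|\rho^{E/(2q)}$, where the factor $C^i$ accounts for replacing $n'$ by $n$. For $j\le n$,
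$$E=(1-\epsilon)\big(2ni+(n-i)^2\big)=(1-\epsilon)(n^2+i^2).$$
For $j>n$,
$$E=(1-\epsilon)(n+i)^2-2(1+\epsilon)ni\ge(1-3\epsilon)(n^2+i^2).$$
The sum $\sum_iC^i\rho^{(1-3\epsilon)i^2/(2q)}$ is finite, and $\|\cdot\|_1$ dominates the supremum on $W$. Together with (9), this proves (7). ∎

*Proof of Theorem 3.* (a) Each $U_t$ is injective on the finite-dimensional space $\mathcal E^\infty_\lambda$, hence bijective. Also, $\phi_0^\sharp(t,\cdot)=e^{\mathrm i\omega t}$. By Theorem 2 and Lemma 3, the functions $(\phi^\alpha)^\sharp(s,\cdot)$ with $\boldsymbol\rho^\alpha=\mu$ therefore form a basis of $V_\mu$ for every $s\ge\tau$. Write $f^s:=f^\sharp(s,\cdot)$, and define $c_\alpha$ by
$$\Pi_\mu f^s=\sum_{\boldsymbol\rho^\alpha=\mu}c_\alpha(s)\,(\phi^\alpha)^\sharp(s,\cdot).$$
These coefficients are smooth because $\Pi_\mu$ depends on a finite jet. Applying $K$ and using (5) shows that they are $\tau$-periodic. The right side equals $\sum_{\boldsymbol\rho^\alpha=\mu} f_\alpha^\sharp(s,\cdot)$.

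For $x$ in a compact set and $t$ large, write $t+\theta(x)=s+n\tau$ with $s\in[\tau,2\tau)$. Then $|n-t/\tau|$ is bounded. By (5) and (6), for every $\delta>0$,
$$U_t\Big(f-\sum_{|\boldsymbol\rho^\alpha|\ge\delta}f_\alpha\Big)(x)=K^n\Big(f^s-\sum_{|\mu|\ge\delta}\Pi_\mu f^s\Big)(y(x)). \tag{11}$$
Take $\delta=e^{\gamma\tau}$ and $k$ with $\rho^k<\delta$. Let $Y\subset C^k(B)$ be the common kernel of the $\Pi_\mu$ with $|\mu|\ge\delta$. The spectral radius of $K$ is less than $\delta$ on $X_0$ and on $Y/X_0$, hence on $Y$. The functions $f^s$ are bounded in $C^k(B)$, so (11) is $o(\delta^n)$, as required.

For uniqueness, let $D$ be the difference of two admissible truncated sums. The sequence $D^\sharp(s+n\tau,y)$ is an exponential polynomial in $n$ whose bases have modulus at least $\delta$. It is $o(\delta^n)$, so it vanishes identically. The independence of the $(\phi^\alpha)^\sharp(s,\cdot)$ shows that the coefficients agree.

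(b) Take $W$ from Lemma 5 with $3\epsilon<\varepsilon$, and arrange that $y(x)\in W$ on $\mathcal C$. It suffices to consider large $t$. We use (11) with $n'=t/\tau$ and $\delta=\rho^{n'/q}$, which is the truncation in (3). Let $L$ bound $|n'-n|$.

The set $[\tau,2\tau]\times B$ meets only finitely many of the regions $t_i(y)<s+b(y)<t_{i+1}(y)$. On each, $f^\sharp$ is the composition of $f$ with a map analytic near the closure of the region. Gevrey bounds are preserved by such compositions. The regions have dense union and $f^\sharp$ is smooth, so $\sup_B\|D^kf^s\|\le C^{k+1}(k!)^a$ uniformly in $s$.

Take $k=\lceil n+L\rceil+1$ and $g=j^kf^s$. Then $\|g\|_{H^\infty}\le e^{O(n\ln n)}$. Since $\delta>\rho^k$, we have $\Pi_\mu g=\Pi_\mu f^s$ for $|\mu|\ge\delta$. Taylor's theorem and (4) with $\beta=\rho^{3/4}$ give
$$\sup_B|K^n(f^s-g)|\le e^{O(n\ln n)}\rho^{3n^2/4}.$$
Applying (7) to $g$ now bounds (11) by $e^{O(n\ln n)}\rho^{(1-3\epsilon)n^2/(2q)}$. Since $\rho=e^{\kappa\tau}$ and $n=t/\tau+O(1)$, this proves (3). ∎

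### E. Proof of Theorem 4

We use two inequalities for a polynomial $a$ of degree at most $l$ on a cube $\Omega\subset\mathbb R^N$ of side $2\eta$. Markov's inequality states that $\sup_\Omega|\partial_ia|\le l^2\eta^{-1}\sup_\Omega|a|$. The Remez inequality of Brudnyi and Ganzburg [18] states that, for $E\subset\Omega$ of positive measure,
$$\sup_\Omega|a|\le(4N|\Omega|/|E|)^l\sup_E|a|. \tag{12}$$
Both extend to complex coefficients by considering $\operatorname{Re}(e^{\mathrm i\vartheta}a)$.

Choose a real linear form $\zeta$ with $\zeta\circ A^q=0$ and $\zeta\circ A^{q-1}\ne0$. For a map with linear part $A$, consider
$$D_l:=K^{lq}\zeta-(K^{lq}\zeta)\circ\varpi,\qquad \Theta_{n,l}:=K^n\Pi_{\rho_1^l}\zeta\qquad(l\ge2).$$
Their Taylor coefficients are defined by algebraic operations on jets, which also make sense for complex maps.

*Step 1: a model.* The forms $\zeta,\zeta\circ A,\ldots,\zeta\circ A^{q-1}$ are independent on $\ker A^q$. Choose $e\in\ker A^q$ on which the last equals $1$ and the others vanish. Let
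$$Q_0(y):=\xi_1(y)\big(\zeta(y)+\xi_1(y)\big)e.$$
For the map $A+Q_0$ we have $\psi=\xi$, $\zeta\circ\varpi=0$, and $K^q\zeta=\xi_1\zeta+\xi_1^2$. Induction on $l$ gives
$$D_l=\rho_1^{ql(l-1)/2}\xi_1^l\zeta. \tag{13}$$
Put $w_l:=\rho_1^{q-ql(l+1)/2}$. The formal series $Z:=\zeta-\sum_{l\ge2}w_l\xi_1^l$ satisfies $K^qZ=\xi_1Z$. So each jet $j^kZ$ is annihilated by a power of $K_k$, and
$$\Theta_{n,l}=\rho_1^{nl}w_l\xi_1^l. \tag{14}$$

*Step 2: dependence on $Q$.* Keep $A$ fixed. The resolvent of $K_k$ is a finite Neumann series about its block diagonal part. Hence the spectral projections of $K_k$ are polynomial in the nonlinear Taylor coefficients of the map. So are the Taylor coefficients of $\psi$, $\varpi$, $D_l$ and $\Theta_{n,l}$.

Conjugating the map by $y\mapsto cy$ replaces each of these functions $g$ by $c^{-1}g(c\,\cdot)$. A coefficient of degree $k$ is therefore weighted homogeneous of weight $k-1$, where the coefficients of degree $j$ of the map have weight $j-1$. For the map $P+Q$, it is thus a polynomial in $Q$ of degree at most $k-1$. Its part of degree $k-1$ is the corresponding coefficient for $A+Q$.

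Select a largest coefficient of (13), and let $a_l(Q)$ be the same Taylor coefficient of $D_l$ for $P+Q$. Then $\deg a_l\le l$, and its part of degree $l$ has modulus at least $C^{-l}\rho^{ql^2/2}$ at $Q_0$. Fix a real cube $\Omega$ centered at $0$ in the space of quadratic maps. Markov's inequality bounds the coefficients of $a_l$ by $e^{O(l\ln l)}\sup_\Omega|a_l|$. Hence $\sup_\Omega|a_l|\ge e^{-O(l\ln l)}\rho^{ql^2/2}$.

By (12), the subset of $\Omega$ where $|a_l|<(4Nl^2)^{-l}\sup_\Omega|a_l|$ has relative measure at most $l^{-2}$. Apply the Borel–Cantelli lemma and exhaust the space by cubes. For almost every $Q$ and all large $l$,
$$|a_l(Q)|\ge e^{-O(l\ln l)}\rho^{ql^2/2}.$$
The same argument with (14) shows that, for almost every $Q$, every fixed $n$ and all large $l$, some coefficient of degree $l$ of $\Theta_{n,l}$ has modulus at least $e^{-O(l\ln l)}\rho^{-ql^2/2}$.

*Step 3: from coefficients to real values.* Fix such a $Q$, and let $g$ be $D_l$ or $\Theta_{n,l}$. On a fixed complex neighborhood of $0$, the function $g$ is holomorphic and bounded by $e^{O(l^2)}$; for $\Theta_{n,l}$ this is Lemma 5. On any sufficiently small real cube $I$ centered at $0$, it differs from $j^{l^3}g$ by at most $e^{O(l^2)}2^{-l^3}$. By Markov's inequality, each Taylor coefficient of $g$ of degree at most $l+1$ is bounded by
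$$e^{O(l\ln l)}\big(\sup_I|g|+e^{O(l^2)}2^{-l^3}\big).$$
Step 2 therefore gives
$$\sup_I|D_l|\ge e^{-O(l\ln l)}\rho^{ql^2/2},\qquad\sup_I|\Theta_{n,l}|\ge e^{-O(l\ln l)}\rho^{-ql^2/2}. \tag{15}$$

*Step 4: return to $H_Q$.* The observable $f$ is Gevrey and satisfies (1), and $U_nf(1/2,y)=K^n\zeta(y)$. The span of the $\psi_j$ is closed under conjugation, so $\varpi$ maps real points to real points. Take $I$ so small that $x=(1/2,y)$ and $x'=(1/2,\varpi(y))$ lie in $\mathcal C$ for all $y\in I$.

If $\phi\in\mathcal E^1_\lambda$, then $U_n\phi(x)-U_n\phi(x')$ is $e^{\lambda n}$ times a polynomial in $n$. By Lemma 4 and the local Lipschitz continuity of $\phi$, it decays faster than every exponential. Hence $\phi(x)=\phi(x')$. The first inequality in (15), with $n=lq$, proves (a).

Finally, $b=0$ and $f^\sharp(3/2,\cdot)=K^2\zeta$. The construction of the $f_\alpha$ gives, for $n\ge2$,
$$\sum_{\boldsymbol\rho^\alpha=\rho_1^l}U_nf_\alpha(1/2,y)=\Theta_{n,l}(y).$$
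Both sides are $\rho_1^{ln}$ times a polynomial in $n$, so the identity holds for all $n\ge0$. The sum has at most $(l+1)^d$ terms. The second inequality in (15) proves (b). ∎
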